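\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\bar{x}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Firing-rate, self-decomposability and frequency decoding in linear
and one-dimensional spiking models: a rigidity--universality dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which spiking cells can decode the frequency of a stimulus whose dose
is conserved, in the sense that a fixed but arbitrary waveform is only
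stretched in time. We first consider integrate-and-fire cells with linear
subthreshold dynamics, of finite or infinite dimension, in which only the
potential is reset. The impulse response is assumed continuous and
exponentially decaying, with Laplace transform positive on $[0,\infty)$.
For a cell started at rest, exactly one of two things happens. If the impulse
response is self-decomposable in the sense of L\'evy, slowing down a stimulus
never reduces the number of spikes. Otherwise, on some window of stretching
factors, every continuous nonnegative frequency response is produced by a
periodic stimulus, up to a constant factor and an arbitrarily small error.
When the impulse response changes sign the window is arbitrarily wide, and
inputs of both signs are used. We prove the same dichotomy, again with inputs
of both signs, for one-dimensional nonlinear cells whose potential cannot
fall below the reset value. There the first alternative holds exactly when
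the nonlinearity has a single well. As an application, every connected
passive cell with uniform leak and finitely many compartments, at least two,
switches between the two alternatives at a critical value of the leak.
\end{abstract}

\section{Introduction}\label{sec:intro}
This work concerns the way in which the output of an excitable cell depends
on the frequency of its input. To separate the effect of frequency from that
of quantity, one keeps the average of the input fixed. This constraint, known
as dose conservation, comes from the study of pulsatile hormone
release~\cite{Fle14}. The simplest way to impose it is to replay the same
waveform at different speeds. A cell then decodes frequency to the extent
that it can prefer some speeds to others.

Granados and Krupa~\cite{GK}, building on~\cite{GKC}, studied this problem
for a one-dimensional integrate-and-fire model with decreasing vector field,
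driven by a square wave. They found that the bifurcation curves move
monotonically with the period, so that the number of spikes per period can
only grow with it. They used this to describe the firing-rate and its
maximum. They also pointed out that it was unclear how to get rigorous
results outside this setting, even after adding a subthreshold saddle-node
bifurcation. For general periodic inputs to one-dimensional models, the
existence of the firing-rate and phase locking are classical
subjects~\cite{KHR,Bre04}. In dimension two there is a semi-rigorous
bifurcation analysis for square waves~\cite{GH}, and frequency preference is
commonly associated with subthreshold resonance~\cite{Izh01,RBH}. To our
knowledge, no criterion was available which says, from the cell alone, what
dose-conserved responses it can have.

The main result of this paper is such a criterion, for arbitrary waveforms
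and two classes of cells. The first class consists of the linear cells of any
dimension satisfying conditions H.1--H.2 of \S\ref{sec:model}. The second
consists of the one-dimensional cells with any Lipschitz nonlinearity and a
floor at the reset value. In both classes a cell is either \emph{rigid} or
\emph{universal}. In a rigid cell the monotonicity found in~\cite{GK} holds
for every stimulus. In a universal cell, on some window of speeds, any shape
of response can be approximated by choosing the waveform. A linear cell is
rigid if and only if its normalized impulse response is a self-decomposable
probability density. A one-dimensional cell is rigid if and only if its
vector field has a single well, which allows for a saddle-node. Resonance is
not needed for universality: two passive compartments with a small leak
suffice.

Some of our tools have relatives elsewhere. The description of the spike
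train as a sparsest one (Lemma~\ref{lem:cover}) is a one-sided version, for
general decreasing kernels, of sparsity properties studied by Moser, Werzi
and Lunglmayr~\cite{ML,MWL}. Causal kernels which are smoothed versions of
their own dilates appear in Lindeberg's temporal scale-space
theory~\cite{Lin}. The proof of Proposition~\ref{prop:key_pos} uses
perpetuities~\cite{Ver}, whose relation with self-decomposability and
stopping times was noted by Jurek~\cite{Jur}.

The models and the results are given in \S\ref{sec:model}. Linear cells are
treated in \S\ref{sec:linear} and nonlinear ones in \S\ref{sec:nonlinear}.
In \S\ref{sec:examples} we turn the criterion into a condition on eigenvalues
and apply it to cells with adaptation and with dendrites.

\section{Models, definitions and main results}\label{sec:model}
A \emph{stimulus} is a bounded measurable function $I:[0,\infty)\to\RR$,
extended by $0$ to negative times. In both models the potential $x$ is reset
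to $0$ when it reaches the threshold $\theta>0$. This event is a spike.

A \emph{linear cell} is given by
\begin{equation}\label{eq:linear}
x(t)=\bx+e(t)+\int_0^t\kappa(t-t')I(t')\,dt'
-\theta\sum_{t_j\le t}\kappa(t-t_j),
\end{equation}
a form of the spike response model~\cite{GerKis}. Here $\bx<\theta$ is the
resting potential and $t_1<t_2<\dots$ are the successive times at which
$x(t^-)=\theta$. The term $e$ is the transient due to the initial condition.
It is continuous, tends to $0$ and satisfies $\bx+e(0)<\theta$. Unless stated
otherwise the cell starts at rest, $e=0$. The \emph{impulse response}
$\kappa$ vanishes for $t<0$, and we assume the following.
\begin{enumerate}[H.1]
\item $\kappa$ is continuous on $[0,\infty)$, $\kappa(0)=1$, and
$|\kappa(t)|\le Ce^{-\sigma t}$ for some $C,\sigma>0$.
\item $\hk(p):=\int_0^\infty\kappa(t)e^{-pt}dt>0$ for all real $p\ge0$.
\end{enumerate}
For instance, consider the system
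\begin{equation}\label{eq:finite}
\dot z=M(z-\bar z)+I(t)(1,0,\dots,0)^\top,\qquad z\in\RR^n,
\end{equation}
in which $x=z_1$ is reset and the other variables are continuous. It has the
form~\eqref{eq:linear} with $\kappa(t)=(e^{tM})_{11}$. It satisfies H.1--H.2
if it is asymptotically stable both when free and when $x$ is clamped (see
\S\ref{sec:examples}). Condition H.2 is automatic if $\kappa\ge0$.

We fix $\tau_0>0$ such that $\kappa\ge1/2$ on $[0,\tau_0]$. Every spike
lowers $x$ by at least $\theta/2$ during a time $\tau_0$, so spikes cannot
accumulate, and $x(t)<\theta$ for all $t$. We write $\beta=\theta-\bx$. The
\emph{critical dose}, which places the equilibrium at the threshold, is
$Q_c=\beta/\hk(0)$.

A \emph{one-dimensional cell} is given by a Lipschitz function $f$ on
$[0,\theta]$ and
\begin{equation}\label{eq:nonlinear}
\dot x=f(x)+I(t)\ \text{ if }x>0,\qquad
\dot x=\max\{f(0)+I(t),0\}\ \text{ if }x=0.
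\end{equation}
Unless stated otherwise it starts at $x=0$. The floor at $0$ is inactive when
$f(0)+I\ge0$, which is the case in~\cite{GK}.

For $\lambda>0$ we drive the cell with $I(t/\lambda)$. We call $s=t/\lambda$
the \emph{phase}, and denote by $N(s,\lambda)$ the number of spikes with
phase in $[0,s)$. If $I$ is $T$-periodic, then $I(t/\lambda)$ has period
$\lambda T$ and the same dose. For a square wave this is the width correction
of~\cite{GK}. The number of spikes in the $k$th cycle is
\[
n_k(\lambda)=N((k+1)T,\lambda)-N(kT,\lambda).
\]
The \emph{firing-number} and the \emph{firing-rate}, when they exist, are
\[
\eta(\lambda)=\lim_{k\to\infty}\frac{N(kT,\lambda)}{k},\qquad
r(\lambda)=\frac{\eta(\lambda)}{\lambda T}.
\]

\begin{definition}
A cell is \emph{rigid} if $N(s,\lambda)$ is nondecreasing in $\lambda$ for
every stimulus and every $s>0$, and if for periodic stimuli $\eta(\lambda)$
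exists and does not depend on the initial condition.
\end{definition}

\begin{definition}
Let $\Lambda>1$. A continuous function $g:[1,\Lambda]\to[0,\infty)$ is
\emph{attainable} if for every $\eps>0$ there are a periodic step function
$I$ and $c>0$ with
\[
|c\,n_k(\lambda)-g(\lambda)|\le\eps\qquad
\text{for all }k\ge0,\ \lambda\in[1,\Lambda].
\]
The cell is \emph{universal on $[1,\Lambda]$} if every such $g$ is attainable
and, in addition, the following holds. Given distinct
$\lambda_1,\dots,\lambda_q\in[1,\Lambda]$ and integers
$\nu_1,\dots,\nu_q\ge0$, not all zero, some periodic step function gives
$n_k(\lambda_j)=\nu_j$ for all $k$ and $j$.
\end{definition}

In a rigid cell $\lambda r(\lambda)$ is nondecreasing. The firing-rate never
falls faster than the inverse of the period, and if it is positive at one
period it is positive at all longer ones. A universal cell, in contrast, can
be made to fire at one period and stay silent at a shorter and a longer one.

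Let $\kappa_\lambda(s)=\lambda\kappa(\lambda s)$. The next notion is due to
L\'evy; see~\cite[\S15]{Sato}.

\begin{definition}
We call $\kappa$ \emph{self-decomposable} if $\kappa\ge0$ and, for every
$\lambda>1$, there is a probability measure $\mu$ on $[0,\infty)$ such that
\begin{equation}\label{eq:sd}
\kappa=\mu*\kappa_\lambda.
\end{equation}
\end{definition}
Equivalently, a random variable $X$ with density $\kappa/\hk(0)$ has the law
of $X/\lambda+Y$ for some $Y\ge0$ independent of $X$. Both sides
of~\eqref{eq:sd} are right-continuous, so equality almost everywhere implies
equality everywhere.

\begin{theorem}\label{thm:linear}
Consider a linear cell satisfying H.1--H.2.
\begin{enumerate}[i)]
\item If $\kappa$ is self-decomposable, the cell is rigid. For every
$\Lambda>1$, a continuous $g\ge0$ is attainable on $[1,\Lambda]$ if and only
if it is nondecreasing.
\item If $\kappa\ge0$ is not self-decomposable, the cell is universal on
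$[1,\Lambda]$ for some $\Lambda>1$. For any $A>Q_c$, the stimuli can be taken
with values in $[0,A]$.
\item If $\kappa$ takes a negative value, the cell is universal on
$[1,\Lambda]$ for every $\Lambda>1$, with stimuli that may take both signs.
\end{enumerate}
\end{theorem}

We say that $f$ has a \emph{single well} if, for some $x_*\in[0,\theta]$, it
is nonincreasing on $[0,x_*]$ and nondecreasing on $[x_*,\theta]$. This
includes the decreasing functions of~\cite{GK} and all convex functions,
hence the quadratic and exponential models.

\begin{theorem}\label{thm:nonlinear}
If $f$ has a single well, the cell~\eqref{eq:nonlinear} is rigid. Otherwise
it is universal on $[1,\Lambda]$ for some $\Lambda>1$, with stimuli that may
take both signs.
\end{theorem}

\begin{remark}
Universality concerns the shape of the response as a function of the relative
period $\lambda$. The base period $T$ and the factor $c$ depend on $g$ and
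$\eps$. In our construction $T$ is large and the firing-rate is low.
\end{remark}

\section{Frequency response of linear cells}\label{sec:linear}
For a bounded measurable $J:\RR\to\RR$ we put
\[
V_J(s,\lambda)=(\kappa_\lambda*J)(s)
=\int_0^\infty\kappa(t)J(s-t/\lambda)\,dt.
\]
This function is continuous, because translations and dilations act
continuously on $L^1$. If the cell starts at rest and spikes at the phases
$s_j$, then
\begin{equation}\label{eq:phase}
x(\lambda s)-\theta=V_I(s,\lambda)-\beta
-\theta\sum_j\kappa\big(\lambda(s-s_j)\big).
\end{equation}

\subsection{Rigidity}\label{sec:rigid}
\begin{lemma}\label{lem:decreasing}
A self-decomposable $\kappa$ is positive and nonincreasing on $[0,\infty)$.
\end{lemma}
\begin{proof}
Evaluating~\eqref{eq:sd} at $0$ gives $\mu(\{0\})=1/\lambda$. Hence
$\kappa(t)\ge\kappa(\lambda t)$ for all $\lambda>1$, and $\kappa$ is
nonincreasing. Suppose that its support is a bounded interval $[0,b]$. Then
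$Y\le b(1-1/\lambda)$, and $Y>0$ with probability $1-1/\lambda$. Therefore
\[
(1-1/\lambda)\,\EE X=\EE Y\le b\,(1-1/\lambda)^2.
\]
Letting $\lambda\to1$ gives $\EE X=0$, which is impossible.
\end{proof}

Assume that $\kappa$ is positive and nonincreasing, and let $h$ be a bounded
function. We say that the times $0\le t_1'\le\dots\le t_m'$ \emph{cover} $h$
on $[0,\tau)$ if
\[
h(t)<\theta\sum_{j=1}^m\kappa(t-t_j')\qquad\text{for }0\le t<\tau.
\]
Let $\mathcal N_h(\tau)$ be the least possible $m\ge0$. It is finite, since
we may place many points at $0$.

\begin{lemma}\label{lem:cover}
Let $\kappa$ be positive and nonincreasing, and let $h=e+\kappa*I-\beta$.
\begin{enumerate}[i)]
\item The number of spikes of~\eqref{eq:linear} in $[0,\tau)$ is
$\mathcal N_h(\tau)$.
\item If $I$ is $T$-periodic, let $h_T$ be the $T$-periodic function with
$h-h_T\to0$. The firing-number exists and equals
$\lim_k\mathcal N_{h_T}(kT)/k$. In particular it does not depend on $e$.
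\end{enumerate}
\end{lemma}
\begin{proof}
The spike times cover $h$, because $x<\theta$. Take any other cover and put
$t_j'=\infty$ for $j>m$. We claim that $t_n'\le t_n$ whenever $t_n<\tau$. If
$n$ were the first index for which this fails, then
\[
h(t_n)<\theta\sum_{j<n}\kappa(t_n-t_j')
\le\theta\sum_{j<n}\kappa(t_n-t_j)=h(t_n).
\]
This contradiction proves {\it i)}.

Covers of consecutive intervals can be joined. Thus $\mathcal N_{h_T}(kT)$ is
subadditive in $k$ and the limit in {\it ii)} exists. Fix $L>0$. We have
$|h-h_T|<\theta\kappa(L)$ for large $t$, so $|h-h_T|$ is covered by the
multiples of $L$ together with a fixed number of points at $0$. The union of
covers of two functions covers their sum. Hence
$|\mathcal N_h(\tau)-\mathcal N_{h_T}(\tau)|\le\tau/L+O(1)$, and $L$ is
arbitrary.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $\kappa$ be positive and nonincreasing, let $\lambda_1<\lambda_2$, and
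assume that~\eqref{eq:sd} holds for $\lambda=\lambda_2/\lambda_1$. Then
$N(s,\lambda_1)\le N(s,\lambda_2)$ for every stimulus and every $s>0$.
\end{proposition}
\begin{proof}
Rescaling~\eqref{eq:sd} gives $\kappa_{\lambda_1}=\mu'*\kappa_{\lambda_2}$,
with $\mu'$ a probability measure on $[0,\infty)$. Let $s_j$ be the spike
phases for $\lambda_2$. By~\eqref{eq:phase},
\[
V_I(s,\lambda_2)-\beta<\frac{\theta}{\lambda_2}
\sum_j\kappa_{\lambda_2}(s-s_j)
\]
for $s\ge0$, and this holds trivially for $s<0$. Convolving with $\mu'$ we
obtain
\[
V_I(s,\lambda_1)-\beta<\frac{\theta}{\lambda_2}
\sum_j\kappa_{\lambda_1}(s-s_j)
\le\theta\sum_j\kappa\big(\lambda_1(s-s_j)\big).
\]
So, for the input $I(t/\lambda_1)$, the times $\lambda_1s_j$ with $s_j<s$
cover $h$ on $[0,\lambda_1s)$. We conclude by Lemma~\ref{lem:cover}.
\end{proof}

These three results show that a cell with self-decomposable $\kappa$ is
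rigid.

\subsection{Subthreshold responses with a preferred speed}\label{sec:keys}
Given $\Lambda>1$ and $0<\eps<\log\Lambda$, let
\[
U=\{(s,\lambda):|s|<\eps,\ |\log\lambda|<\eps\},\qquad
K=\big(\RR\times[1/\Lambda,\Lambda]\big)\setminus U.
\]
\begin{definition}
A \emph{$(\Lambda,\eps)$-key} is a bounded measurable function $J$ with
compact support such that $V_J(0,1)>\sup_KV_J$. We call $\Lambda$
\emph{admissible} if there is a $(\Lambda,\eps)$-key for every
$\eps\in(0,\log\Lambda)$.
\end{definition}

The next two results show that self-decomposability is the only obstruction
to the existence of keys.

\begin{proposition}\label{prop:key_pos}
If $\kappa\ge0$ is not self-decomposable, some $\Lambda>1$ is admissible.
\end{proposition}
\begin{proof}
We assume that no $\Lambda$ is admissible and prove that $\kappa$ is
self-decomposable. Fix $\Lambda>1$ and an $\eps$ for which there is no key.

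If $J\in C_0(\RR)$ then $V_J\in C_0(K)$. Consider the functionals
$J\mapsto\int_KV_J\,d\pi$, where $\pi$ is a positive measure of mass at most
$1$. They form a convex, weak-$*$ compact subset of $C_0(\RR)^*$. This set
contains $J\mapsto V_J(0,1)$. Otherwise the Hahn--Banach theorem would give
$J\in C_0(\RR)$ with $V_J(0,1)>\sup_KV_J$, and a compactly supported uniform
approximation of $J$ would be a key. Hence, if $X$ has density
$\kappa/\hk(0)$, there is $\pi$ with
\[
\EE J(-X)=\int_K\EE J(s-X/\lambda)\,d\pi(s,\lambda)
\qquad\text{for all }J\in C_0(\RR).
\]
Comparing total masses, $\pi(K)=1$. Let $(\xi,\zeta)=(1/\lambda,-s)$, where
$(s,\lambda)$ has law $\pi$ and is independent of $X$. We have obtained
\begin{equation}\label{eq:perpetuity}
X\overset{d}{=}\xi X+\zeta,\qquad \xi\ge1/\Lambda,\qquad
(\xi,\zeta)\ne(1,0).
\end{equation}

The variable $X$ is nonnegative and is arbitrarily small with positive
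probability, so $\zeta\ge0$ almost surely. Then
$\EE X^n\ge\EE\xi^n\,\EE X^n$ for all $n$. The moments of $X$ are finite by
H.1, so $\EE\xi^n\le1$ for all $n$, and $\xi\le1$ almost surely. Moreover
$\xi<1$ with positive probability. Indeed, $\xi\equiv1$ would give
$\EE\zeta=0$, against the last condition in~\eqref{eq:perpetuity}.

Take independent copies $(\xi_n,\zeta_n)$, independent of $X$, and put
\[
P_n=\xi_1\cdots\xi_n,\qquad R_n=\sum_{j=1}^nP_{j-1}\zeta_j,\qquad P_0=1.
\]
Iterating~\eqref{eq:perpetuity}, $R_n+P_nX$ has the law of $X$. Since
$P_n\to0$ almost surely, the increasing limit $Z$ of $R_n$ also has the law
of $X$. Fix $c\in(0,1)$ and let $\nu$ be the first $n$ with $P_n\le c$. This
is a finite stopping time, so
\[
Z=R_\nu+P_\nu Z',\qquad c/\Lambda\le P_\nu\le c,
\]
where $Z'$ has the law of $X$ and is independent of $(R_\nu,P_\nu)$. It
follows that
\[
\EE\big|Z-(R_\nu+cZ')\big|\le(1-1/\Lambda)\,\EE X.
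\]

Now let $\Lambda\to1$. The laws of $R_\nu$ are tight, because
$0\le R_\nu\le Z$. If $\mu$ is a limit point, the law of $X$ is the
convolution of $\mu$ with the law of $cX$. This is~\eqref{eq:sd} for
$\lambda=1/c$, and $c$ was arbitrary.
\end{proof}

\begin{proposition}\label{prop:key_sign}
If $\kappa$ takes a negative value, every $\Lambda>1$ is admissible.
\end{proposition}
\begin{proof}
Let $J_0(s)=\sign\kappa(-s)$, which vanishes for $s>0$. Then
$V_{J_0}\le\|\kappa\|_1=V_{J_0}(0,1)$. We claim that the inequality is strict
if $s\ge0$ and $(s,\lambda)\ne(0,1)$.

For $s>0$ this holds because $J_0(s-t/\lambda)=0$ for small $t$, where
$\kappa>0$. Equality at $(0,\lambda)$ implies that the sets
$E_\pm=\{\pm\kappa>0\}$ satisfy $\lambda^{-1}E_\pm\subset E_\pm$ up to null
sets. The same then holds with $\lambda^{-n}$ for all $n\ge1$. Recall that
$E_+\supset[0,\tau_0]$ and that $E_-$ has positive measure. If $\lambda>1$,
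then $E_-$ would meet $[0,\tau_0]$ in a set of positive measure. If
$\lambda<1$, then $E_+$ would have full measure in $[0,\infty)$. Both are
impossible, and the claim follows.

As $s\to+\infty$, $V_{J_0}\to0$ uniformly in
$\lambda\in[1/\Lambda,\Lambda]$. Since $K$ is closed, compactness gives $c>0$
and $0<\delta<\tau_0$ such that
\[
V_{J_0}\le\|\kappa\|_1-2c\qquad\text{on }K\cap\{s\ge-\delta\}.
\]
For large $L$, put
\[
J=J_0\one_{[-L,0]}+\frac{c}{\|\kappa\|_1}\one_{[-\delta,0]}.
\]
For $s\le-\delta$ we have $V_J\le\|\kappa\|_1$, because $|J|\le1$ on
$(-\infty,-\delta)$. On $K\cap\{s\ge-\delta\}$ we have
\[
V_J\le\|\kappa\|_1-c+\int_{(L-\delta)/\Lambda}^\infty|\kappa|
\le\|\kappa\|_1.
\]
Finally,
$V_J(0,1)=\int_0^L|\kappa|+c\|\kappa\|_1^{-1}\int_0^\delta\kappa>\|\kappa\|_1$
if $L$ is large. Hence $J$ is a key.
\end{proof}

\subsection{From keys to single spikes}\label{sec:blocks}
A small multiple of a key, added to an input just below $Q_c$, makes the cell
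fire only for $\lambda$ close to $1$. When $\kappa$ changes sign, this spike
may be followed by rebound spikes, and a negative input may cause rebounds
too. The next lemma provides an input whose effect has one sign at all times
and for all $\lambda$ in the window.

\begin{lemma}\label{lem:inhibitor}
For every $\Lambda>1$ there are $c>0$ and a bounded function $G$, vanishing
for $s<0$, such that $V_G(s,\lambda)\ge c\min\{s,1\}$ for $s\ge0$ and
$\lambda\in[1/\Lambda,\Lambda]$.
\end{lemma}
\begin{proof}
Let $\Phi(\tau,p)=\int_0^\tau\kappa(t)e^{-pt}dt$. For $\tau\ge\tau_0$,
\[
p\,\Phi(\tau,p)\ge\tfrac12(1-e^{-p\tau_0})-\|\kappa\|_\infty e^{-p\tau_0}.
\]
So there is $p_0>0$ such that $\Phi>0$ for $\tau\ge\tau_0$ and
$p\ge p_0/\Lambda$. By H.1--H.2 there is $\tau_1>\tau_0$ such that $\Phi$ has
a positive lower bound on $[\tau_1,\infty)\times[0,\Lambda p_0]$. For
$\omega>0$ and $s\ge0$ put
\[
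p(s)=\max\{p_0-\omega s,0\},\qquad G(s)=\exp\int_0^sp(u)\,du.
\]
Then $G$ is bounded and $G\ge1$ on $[0,\infty)$. If $\lambda s\le\tau_0$,
then $V_G\ge\lambda s/2$. Since $p$ is nonnegative and $\omega$-Lipschitz,
\[
\frac{V_G(s,\lambda)}{G(s)}
=\int_0^{\lambda s}\kappa(t)\exp\Big(-\int_{s-t/\lambda}^sp\Big)dt
\]
differs from $\Phi(\lambda s,p(s)/\lambda)$ by at most
$\frac12\omega\Lambda^2\int t^2|\kappa|\,dt$. For $\lambda s\ge\tau_1$ this
value of $\Phi$ has a positive lower bound independent of $\omega$. The same
is true for $\tau_0\le\lambda s\le\tau_1$ and small $\omega$, by compactness,
because there $p(s)\to p_0$ uniformly as $\omega\to0$. It suffices to take
$\omega$ small.
\end{proof}

Let $B$ be a step function with compact support, and let $0<\delta<\beta$.
A \emph{$\delta$-response} to $B$ at $\lambda$ is the spike train generated
on the whole real line by~\eqref{eq:phase} when $V_I-\beta$ is replaced by
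\[
h(s)=V_B(s,\lambda)-\beta+e(s),\qquad e\text{ continuous},\ |e|\le\delta.
\]
We call $(\varphi_-,\varphi_+)$ an \emph{$\eps$-pair} if these are continuous
functions supported in $(-\eps,\eps)$ with
\[
0\le\varphi_-\le\varphi_+\le1,\qquad\varphi_-(0)=1,\qquad
\int\varphi_+\le(1+\eps)\int\varphi_-.
\]

\begin{lemma}\label{lem:block}
Let $\Lambda$ be admissible and $\eps>0$ small. There are $B$, $\delta$ and
an $\eps$-pair such that every $\delta$-response to $B$ at
$\lambda\in[1/\Lambda,\Lambda]$ has between $\varphi_-(\log\lambda)$ and
$\varphi_+(\log\lambda)$ spikes. The spike, if there is one, has phase in
$(-\eps,\eps)$. If $\kappa\ge0$ and $A>Q_c$, one can take $0\le B\le A$.
\end{lemma}
\begin{proof}
Assume $3\eps\Lambda\le\tau_0$. Let $J$ be a key, and put
\[
m(u)=\max_{|s|\le\eps}V_J(s,e^u),\qquad|u|\le\eps.
\]
Choose $\ell$ with $\sup_KV_J<\ell<V_J(0,1)$ such that $\{m=\ell\}$ has
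measure zero. This excludes only countably many values. Choose $\alpha>0$
with $\alpha(\sup V_J-\ell)\le\theta/4$, and set
\[
\gamma=\min\big\{\theta/4,\ \beta,\ \alpha(\ell-\textstyle\sup_KV_J)\big\}.
\]
With $G$ as in Lemma~\ref{lem:inhibitor} and $H\ge0$, define
\[
F(s)=Q_c+\alpha\big(J(s)-\ell/\hk(0)\big)-H\,G(s-\eps).
\]
Then $V_F=\beta+W$, where
\[
W(s,\lambda)=\alpha\big(V_J(s,\lambda)-\ell\big)-H\,V_G(s-\eps,\lambda).
\]
We have $W\le\theta/4$ everywhere, $W\le-\gamma$ on $K$, and
$W=\alpha(V_J-\ell)$ for $s\le\eps$. If $\kappa\ge0$ we take $H=0$, and
$\alpha$ so small that $0\le F\le A$. Otherwise we take $H$ so large that
$W\le-\gamma-\theta\|\kappa\|_\infty$ for $s\ge2\eps$.

For $0<\delta<\gamma/4$ consider the sets
\[
O=\{\alpha(m-\ell)>2\delta\},\qquad O'=\{\alpha(m-\ell)\ge-2\delta\}.
\]
The first is open, the second is compact, and both lie in $(-\eps,\eps)$. As
$\delta\to0$ their measures tend to the measure of $\{m>\ell\}$, which is
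positive, and eventually $0\in O$. So we can fix $\delta$ and an $\eps$-pair
with $\varphi_-\le\one_O$ and $\one_{O'}\le\varphi_+$.

We now switch $F$ on and off slowly. Let $\chi:\RR\to[0,1]$ be
$1/L$-Lipschitz, equal to $1$ on $[-L,L]$ and supported in $[-2L,2L]$. Then
$V_{\chi F}=\chi V_F+O(1/L)$ uniformly. Let $B$ be a compactly supported step
function close to $\chi F$ in $L^1$, with the same bounds. The kernels
$\kappa_\lambda$ are uniformly bounded, so $V_B$ is uniformly close to
$V_{\chi F}$. For large $L$, every $\delta$-response is therefore generated
by a function
\begin{equation}\label{eq:h}
h=\chi W-(1-\chi)\beta+E,\qquad|E|\le2\delta.
\end{equation}

On $K$ we have $h\le-\gamma/2$. Hence a first spike can only occur at a point
$(s_1,\lambda)\in U$, where $h=\alpha(V_J-\ell)+E$. It does occur if
$\log\lambda\in O$, and it does not if $\log\lambda\notin O'$. To exclude a
second spike we check that $h(s)<\theta\kappa(\lambda(s-s_1))$ for
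$s\ge s_1$.
\begin{itemize}
\item For $s\le2\eps$ we have $h\le\theta/4+2\delta<\theta/2$, while
$\lambda(s-s_1)\le\tau_0$.
\item For $2\eps\le s\le L$ the inequality follows from the choice of $H$, or
from $h<0$ if $\kappa\ge0$.
\item For $s\ge L$ we have $h\le-\gamma/2$, while
$\theta|\kappa(\lambda(s-s_1))|<\gamma/2$ if $L$ is large.\qedhere
\end{itemize}
\end{proof}

\subsection{Prescribing the response}\label{sec:prescribe}
We first check that well separated pieces of stimulus act independently.

\begin{lemma}\label{lem:concat}
Let $B_1,\dots,B_m$ be step functions supported in $[-S,S]$. Assume that
every $\delta$-response to each $B_i$ at $\lambda\in[1,\Lambda]$ has at most
one spike, with phase in $[-S,S]$. Then there is a periodic step function,
made of disjoint translates of the $B_i$, with the following property. For
all $k\ge0$ and $\lambda\in[1,\Lambda]$, $n_k(\lambda)$ is the sum over $i$
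of the number of spikes of some $\delta$-response to $B_i$ at $\lambda$.
\end{lemma}
\begin{proof}
Divide $[0,\infty)$ into slots of length $\Delta>2S$, and center
$B_1,\dots,B_m$ cyclically in them. Suppose that each slot before a given one
contains at most one spike, within $S$ of its center. In the given slot,
later pieces do not contribute to~\eqref{eq:phase}. By H.1, the earlier
pieces and their spikes contribute a continuous term bounded by
\[
C'\sum_{j\ge0}e^{-\sigma((j+1/2)\Delta-S)},
\]
with $C'$ independent of $\Delta$, $\lambda$ and the slot. For large $\Delta$
this is at most $\delta$. Extend this term by constants outside the slot. The
spikes in the slot are then those of a $\delta$-response, and we conclude by
induction.
\end{proof}

The next lemma applies to both of our models.

\begin{lemma}\label{lem:selective}
Assume that for every small $\eps>0$ there is an $\eps$-pair with the
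following property. For any $u_1,\dots,u_m\in[-\eps,\log\Lambda+\eps]$, some
periodic step function satisfies
\begin{equation}\label{eq:sandwich}
\sum_i\varphi_-(\log\lambda-u_i)\le n_k(\lambda)\le
\sum_i\varphi_+(\log\lambda-u_i)
\end{equation}
for all $k\ge0$ and $\lambda\in[1,\Lambda]$. Then the cell is universal on
$[1,\Lambda]$.
\end{lemma}
\begin{proof}
To prescribe $n_k(\lambda_j)=\nu_j$, take $\eps$ smaller than the distances
between the points $\log\lambda_j$, and list $\log\lambda_j$ exactly $\nu_j$
times among the $u_i$.

Now let $g$ be given. By uniform approximation we may assume $g>0$. Extend
$\tilde g(u)=g(e^u)$ by constants outside $[0,\log\Lambda]$. Let $Z$ be its
integral over $[-\eps,\log\Lambda+\eps]$. Divide this interval into $m$ parts
on which $\tilde g$ has integral $Z/m$, and pick one $u_i$ in each. As
$m\to\infty$,
\[
\frac Zm\sum_i\varphi_\pm(u-u_i)\longrightarrow
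\int\varphi_\pm(u-v)\tilde g(v)\,dv
\]
uniformly for $u\in[0,\log\Lambda]$. After division by $\int\varphi_-$, both
limits tend uniformly to $\tilde g(u)$ as $\eps\to0$. Hence $g$ is
attainable, with $c=Z/(m\int\varphi_-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\Lambda'$ be admissible and $1<\Lambda<\Lambda'$. Take $\eps$ small,
with $\Lambda e^\eps\le\Lambda'$, and let $B$ be given by
Lemma~\ref{lem:block} for $\Lambda'$. Given
$u_i\in[-\eps,\log\Lambda+\eps]$, put $B_i(s)=B(e^{u_i}s)$. Playing $B_i$ at
$\lambda\in[1,\Lambda]$ is the same as playing $B$ at
$\lambda e^{-u_i}\in[1/\Lambda',\Lambda']$. So Lemma~\ref{lem:concat}
gives~\eqref{eq:sandwich}, and the cell is universal on $[1,\Lambda]$. With
Propositions~\ref{prop:key_pos} and~\ref{prop:key_sign}, this proves
{\it ii)} and {\it iii)}.

Let now $\kappa$ be self-decomposable. Rigidity was proved in
\S\ref{sec:rigid}. An attainable $g$ is a uniform limit of nondecreasing
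functions $c\eta$, so it is nondecreasing.

For the converse, fix $\lambda_0,\eps>0$. We repeat the construction of
Lemma~\ref{lem:block} with $H=0$, $J=\one_{[-1,0]}$ and
$\ell=\int_0^{\lambda_0}\kappa$. By Lemma~\ref{lem:decreasing},
$\max_sV_J(s,\lambda)=\int_0^\lambda\kappa$, which is strictly increasing in
$\lambda$. Choose $S$ such that $V_J\le\ell/2$ for $|s|\ge S$ and
$\lambda\in[1,\Lambda]$. Choose $\alpha$ with
$\alpha\hk(0)<\theta\kappa(2\Lambda S)/2$. For $\delta$ small and $L$ large,
the function~\eqref{eq:h} is negative for $|s|\ge S$ and is everywhere less
than $\theta\kappa(2\Lambda S)$. Hence a $\delta$-response has at most one
spike, with phase in $[-S,S]$. If $\delta$ is small enough, the spike occurs
for $\lambda\ge\lambda_0+\eps$ and does not for $\lambda\le\lambda_0-\eps$.

Let $g\not\equiv0$ be nondecreasing; the case $g\equiv0$ is trivial. Extend
it to a bounded continuous nondecreasing function on $\RR$ which vanishes on
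$(-\infty,0]$. For $1\le i\le\max g/c$ choose $\lambda_i$ with
$g(\lambda_i)=ic$. Applying Lemma~\ref{lem:concat} to the pieces built for
these $\lambda_i$ gives
\[
g(\lambda-\eps)-c\le c\,n_k(\lambda)\le g(\lambda+\eps).
\]
Since $c$ and $\eps$ are arbitrary, $g$ is attainable.
\end{proof}

\section{Frequency response of one-dimensional cells}\label{sec:nonlinear}
The two propositions of this section prove Theorem~\ref{thm:nonlinear}.
Neither requires the stroboscopic map to be a contraction.

\begin{proposition}
If $f$ has a single well, the cell~\eqref{eq:nonlinear} is rigid.
\end{proposition}
\begin{proof}
Let $\lambda_1<\lambda_2$. Let $x_1,x_2$ be the corresponding solutions as
functions of the phase, and $s_n^1,s_n^2\in[0,\infty]$ their spike phases,
with $s_0^i=0$. Put
\[
y=x_*+\frac{\lambda_1}{\lambda_2}(x_2-x_*).
\]
Then $0\le y<\theta$. Since $y$ lies between $x_*$ and $x_2$, we have
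$f(y)\le f(x_2)$. So, between the spikes of $x_2$,
\[
y'\ge\lambda_1\big(f(x_2)+I(s)\big)\ge\lambda_1\big(f(y)+I(s)\big).
\]
We show by induction that $s_n^2\le s_n^1$. Suppose this holds for $n$ but
$s_{n+1}^1<s_{n+1}^2$. Then $y$ is absolutely continuous on
$[s_n^1,s_{n+1}^1]$, and $x_1(s_n^1)=0\le y(s_n^1)$. Wherever $x_1>y$ the
floor does not act on $x_1$, so
$(x_1-y)'\le\lambda_1\mathrm{Lip}(f)(x_1-y)$. By Gronwall's inequality
$x_1\le y$. Then $x_1$ cannot reach $\theta$ at $s_{n+1}^1$, a contradiction.
Hence $N(s,\lambda)$ is nondecreasing in $\lambda$.

The existence of $\eta$ follows from a standard argument
(compare~\cite{Bre04}). The same comparison with $\lambda_1=\lambda_2$ shows
that a solution which is at $0$ at some time fires afterwards no more spikes
than any other solution. So $N(kT,\lambda)$ is superadditive in $k$, and the
spike counts for different initial conditions differ by at most one. The
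limit is finite because $\dot x$ is bounded.
\end{proof}

\begin{proposition}
If $f$ does not have a single well, the cell~\eqref{eq:nonlinear} is
universal on $[1,\Lambda]$ for some $\Lambda>1$.
\end{proposition}
\begin{proof}
The required monotonicity fails on one side of a minimum point of $f$. So
there are $x_1<x_2<x_3$ and $\ell$ with
$\max\{f(x_1),f(x_3)\}<\ell<f(x_2)$. Let $(a,b)$ be the component of
$\{f>\ell\}$ containing $x_2$; then $0<a<b<\theta$. Under the input $-\ell$
the interval $[0,a]$ is invariant, and the points of $(a,b)$ converge to $b$
from below. We use this bistability as a memory.

Fix $A>\max|f|$ and put
\[
\tau(y,z)=\int_y^z\frac{dx}{A+f(x)},\qquad
\tau_-=\int_a^b\frac{dx}{A-f(x)}.
\]
Choose $\Lambda>1$ and $\Delta>0$ such that
\[
\Lambda\tau(0,a)<\tau(0,b),\qquad
\tau(b,\theta)<\Delta<\tau(a,\theta)/\Lambda.
\]
Let $\eps$ be so small that $\Lambda e^{2\eps}\tau(0,a)<\tau(0,b)$. Given
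$u\in[-\eps,\log\Lambda+\eps]$, put $\lambda_\pm=e^{u\pm\eps/2}$. We apply the
following constant inputs in turn, with durations measured in phase, and we
follow the solution for $\lambda\in[1,\Lambda]$.
\begin{enumerate}
\item $-A$, long enough to bring every state to $0$.
\item $A$ during $\tau(0,a)/\lambda_-$. At the end $x<b$, and $x>a$ if and
only if $\lambda>\lambda_-$.
\item $-\ell$ for a long time.
\item $-A$ during $\tau_-/\lambda_+$.
\item $-\ell$ for a long time.
\item $A$ during $\Delta$.
\end{enumerate}
There is no spike before step 6, and there is at most one in it, since
$\Lambda\Delta<\tau(0,\theta)$. If $\lambda\le\lambda_-$ or
$\lambda\ge\lambda_+$, then $x\le a$ after steps 4 and 5, and there is no
spike at all.

Let $\eps'>0$ and $|\log\lambda-u|\le\eps/2-\eps'$. Uniformly in such
$\lambda$, step 2 ends above $a$. A long enough step 3 then brings $x$ so
close to $b$ that step 4 also ends uniformly above $a$. A long enough step 5
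brings $x$ so close to $b$ that step 6 produces a spike.

For small $\eps'$ there is an $\eps$-pair with $\varphi_-$ supported in
$[-\eps/2+\eps',\eps/2-\eps']$ and $\varphi_+=1$ on $[-\eps/2,\eps/2]$.
Repeating cyclically the sequences built for $u_1,\dots,u_m$
gives~\eqref{eq:sandwich}, and Lemma~\ref{lem:selective} applies.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{A spectral criterion}
We use L\'evy's characterization of self-decomposable laws
\cite[Corollary~15.11 and Theorem~24.11]{Sato}. The Laplace transforms of the
self-decomposable laws on $[0,\infty)$ are exactly the functions
\[
\exp\Big(-bp-\int_0^\infty(1-e^{-pt})\frac{k(t)}{t}\,dt\Big),
\]
where $b\ge0$, $k\ge0$ is nonincreasing and the integral is finite. Suppose
that $-\hk'/\hk$ is the Laplace transform of a continuous, exponentially
decaying function $k$. By uniqueness of Laplace transforms, $\kappa$ is then
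self-decomposable if and only if $k$ is nonincreasing.

For system~\eqref{eq:finite}, let $D$ be the matrix $M$ without its first row
and column. It governs the cell when the potential is clamped.

\begin{proposition}\label{prop:trace}
Assume that the eigenvalues of $M$ and $D$ have negative real part. The
cell~\eqref{eq:finite} is rigid if
\[
k(t)=\tr e^{tM}-\tr e^{tD}
\]
is nonincreasing on $[0,\infty)$. Otherwise it is universal on some window.
\end{proposition}
\begin{proof}
By Cramer's rule $\hk(p)=\det(p-D)/\det(p-M)$. Both determinants are positive
for $p\ge0$, so H.1--H.2 hold. Moreover
$-\hk'/\hk=\tr(p-M)^{-1}-\tr(p-D)^{-1}$ is the Laplace transform of $k$. Now
apply Theorem~\ref{thm:linear}.
\end{proof}

The leaky integrate-and-fire cell $\dot x=-x+I$ has $k(t)=e^{-t}$ and is
rigid. Let us add a slow subthreshold adaptation current,
\[
\dot x=-x-aw+I(t),\qquad\tau\dot w=x-w,\qquad a>0,\ \tau>1.
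\]
Then $\hk$ vanishes at $p=-1/\tau$, and its poles have real part less than
$-1/\tau$. Thus $\int\kappa(t)e^{t/\tau}dt=0$, and $\kappa$ takes negative
values. However small $a$ is, this cell is universal on every window.

A soma attached to a semi-infinite passive cable, with the same membrane time
constant, has $\hk(p)=(1+p+\rho\sqrt{1+p})^{-1}$ with $\rho>0$. Its impulse
response $\kappa(t)=e^{(\rho^2-1)t}\operatorname{erfc}(\rho\sqrt t)$ is
decreasing. Differentiating $\log\hk$ gives $k(t)=(e^{-t}+\kappa(t))/2$, so
this cell is rigid.

\subsection{Passive cells with finitely many compartments}
By a \emph{passive cell} we mean system~\eqref{eq:finite} with $n\ge2$ and
\[
M=-\mathcal C^{-1}\mathcal L-g_L\,\mathrm{Id}.
\]
Here $\mathcal L$ is the Laplacian of a connected graph with positive
weights, $\mathcal C$ is a positive diagonal matrix of capacitances and
$g_L>0$ is the leak. The matrix $M$ is conjugate to a symmetric one by a
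diagonal matrix. Hence $\kappa$ is a convex combination of decaying
exponentials, and there is no subthreshold resonance.

\begin{proposition}\label{prop:passive}
For every $\mathcal C$ and $\mathcal L$ there is $g_*\in(0,\infty)$ such that
the passive cell is rigid if $g_L\ge g_*$, and universal on some window if
$g_L<g_*$. No passive cell is universal on all windows.
\end{proposition}
\begin{proof}
Let $0=a_1<a_2\le\dots\le a_n$ be the eigenvalues of
$\mathcal C^{-1}\mathcal L$. Let $b_1\le\dots\le b_{n-1}$ be those obtained
after removing the first row and column. By connectedness $b_1>0$, and by
interlacing $a_i\le b_i$. Hence $k(t)=e^{-g_Lt}k_0(t)$ with
\[
k_0(t)=\sum_ie^{-a_it}-\sum_ie^{-b_it}>0.
\]
We have $k_0(0)=1$ and $k_0'(0)=-(\mathcal C^{-1}\mathcal L)_{11}<0$. Also
$k_0\to1$ and $k_0'\to0$ as $t\to\infty$. Therefore
\[
g_*=\max_{t\ge0}\frac{k_0'(t)}{k_0(t)}
\]
is positive and finite, and $k$ is nonincreasing exactly when $g_L\ge g_*$.
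Proposition~\ref{prop:trace} gives the first statement.

For the second one, the Schur complement formula gives
\[
\frac1{\hk(p)}=p+\frac1{\hk(0)}+\int_0^\infty(1-e^{-pu})w(u)\,du.
\]
Here $w(u)=\sum_{i,j\ge2}M_{1i}(e^{uD})_{ij}M_{j1}$ is nonnegative and decays
exponentially. So $\hk(p)/\hk(p/\lambda)$ is the Laplace transform of a
signed measure $\mu$ of total mass $1$. It has an atom $1/\lambda$ at $0$
and, for $t>0$, the density
\[
\frac{\kappa'(t)}{\lambda}+\frac{\kappa(t)}{\hk(0)}
+\int_0^\infty\big(\kappa(t)-\kappa(t-u/\lambda)\big)w(u)\,du.
\]
With $a=a_n+g_L$ we have $\kappa'\ge-a\kappa$, and
$\kappa(t-v)\le e^{av}\kappa(t)$ for $v\ge0$. The density is thus at least
\[
\kappa(t)\Big(\frac1{\hk(0)}-\frac a\lambda
-\int_0^\infty(e^{au/\lambda}-1)w(u)\,du\Big),
\]
which is positive for large $\lambda$. For such $\lambda$
equation~\eqref{eq:sd} holds, and Proposition~\ref{prop:rigid} gives
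$\eta(\lambda)\ge\eta(1)$ for every periodic stimulus.
\end{proof}

Thus the restriction to some window in Theorem~\ref{thm:linear}~{\it ii)}
cannot be removed. For two identical compartments coupled at rate $c$ we have
$k_0(t)=1-e^{-ct}+e^{-2ct}$. The maximum of $k_0'/k_0$ is reached at
$e^{-ct}=2-\sqrt3$, and
\[
g_*=\Big(\frac2{\sqrt3}-1\Big)c\approx0.155\,c.
\]

\subsection{Square waves}
The next result shows that the loss of monotonicity below $g_*$ does not
occur for the pulse trains considered in~\cite{GK}.

\begin{proposition}
Let a passive cell be driven by the $T$-periodic square wave equal to $A>0$
on $(0,dT]$ and to $0$ on $(dT,T]$. For fixed $A$ and $d\in(0,1)$, and any
leak, the firing-number is nondecreasing in $T$.
\end{proposition}
\begin{proof}
Let $T_1<T_2$, and define
\[
\psi(jT_1+t)=jT_2+d(T_2-T_1)+t,\qquad0\le t<T_1,\quad j\ge0.
\]
This map is increasing and right-continuous, and it does not decrease
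distances. It sends pulses into pulses and gaps into gaps, and it matches the
ends of the pulses.

For $a>0$ let $y_T$ be the periodic solution of $\dot y=-ay+I$. At the end of
a pulse it equals
\[
\frac Aa\,\frac{1-e^{-adT}}{1-e^{-aT}}.
\]
This increases with $T$, because $z/(e^z-1)$ is decreasing. On each period,
$y_{T_1}$ and $y_{T_2}\circ\psi$ solve the same scalar equation, so
$y_{T_1}\le y_{T_2}\circ\psi$. Since $\kappa$ is a convex combination of
exponentials, $h_{T_1}\le h_{T_2}\circ\psi$ in the notation of
Lemma~\ref{lem:cover}.

Let the times $t_i$ cover $h_{T_2}$ on $[0,jT_2)$, and put
$t_i'=\min\{t\ge0:\psi(t)\ge t_i\}$. If $t_i\le\psi(t)$, then
$0\le t-t_i'\le\psi(t)-t_i$. Hence $\kappa(t-t_i')\ge\kappa(\psi(t)-t_i)$ for
all $t\ge0$, and the times $t_i'$ cover $h_{T_1}$ on $[0,jT_1)$. We conclude
by Lemma~\ref{lem:cover}~{\it ii)}.
\end{proof}

\section{Conclusions}
We have considered linear cells satisfying H.1--H.2 and one-dimensional cells
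with a floor at the reset value, under arbitrary waveforms. In both classes
the monotonicity found in~\cite{GK} is one side of a dichotomy. Either it
holds for every stimulus, or the shape of the dose-conserved response is
unconstrained on some window. The dividing property is self-decomposability
of the impulse response in the first class, and a single well in the second.
A single well with a saddle-node preserves rigidity. Slow linear subthreshold
adaptation destroys it, and so does a finite passive dendrite with small
leak.

The stimuli that realize a prescribed response are long and finely tuned. We
have not estimated the firing-rate that can be reached with a given
selectivity, nor the effect of intrinsic noise. Nonlinear models of dimension
two or more are also outside the scope of our results.

\end{document}
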